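# The Bias–Variance Frontier for Variance Components in Gaussian Semiparametric Mixed Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lombardía and Sperlich observed that the usual unbiased estimators of variance components are not available when a mixed model contains a nonparametric function. We determine how far any other estimator can go. We consider the Gaussian partially linear model with random intercepts, bounded clusters of at least two units, an $s$-Hölder function of $q$ covariates, and $n$ fixed design points whose minimal distance is of order $n^{-1/q}$. For either variance component, the smallest worst-case bias among estimators with variance at most $n^R$ is of order
$$\frac{n^{-2s/q}}{\log\min\{n,(R+2)^2\}},\qquad 0\le R\le\infty .$$
Bias reduction therefore has a doubly exponential price in variance, and no estimator gains more than a factor of order $\log n$ over quadratic ones. For the error variance, $s\le1$ and a class of small area designs, we also find the exact asymptotic constant as $n,R\to\infty$.

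*Keywords and Phrases:* variance components, mixed effects models, partially linear models, bias–variance trade-off, heat equation, small area statistics.

## 1 Introduction

Variance components govern most of what is done with a mixed effects model. They determine the shrinkage in small area predictors, enter the standard errors of the fixed effects, and are needed to generate bootstrap samples. In linear models, moment methods and restricted maximum likelihood (REML) protect them from the bias caused by estimating the mean.

Lombardía and Sperlich (2008) developed kernel estimators and bootstrap tests for generalized partially linear mixed models. With the identity link, as in their Remark 1 and their simulations, the model is
$$Y_{dj}=m(T_{dj})+X_{dj}^t\beta+u_d+e_{dj},\qquad d=1,\dots,D;\ j=1,\dots,n_d. \tag{1}$$
Here $n=\sum_d n_d$, and the $u_d\sim N(0,\sigma_u^2)$ and $e_{dj}\sim N(0,\sigma_e^2)$ are independent. At the end of their Section 2 they explain why neither classical route gives unbiased variance estimators here. The degrees of freedom spent on $m$ are not known exactly, and in general no useful linear map removes $m(T)$. This leaves room for other constructions, such as a jackknife, an iterated bootstrap, or some nonlinear statistic. We ask how small the bias can be made, and at what cost.

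The closest results concern risk. Without random effects and on a grid, the minimax root mean squared error for the error variance is of order $\max\{n^{-1/2},n^{-2s/q}\}$; see Wang, Brown, Cai and Levine (2008) and Cai, Levine and Wang (2009). Munk, Bissantz, Wagner and Freitag (2005) study the bias of difference estimators. Random designs are treated by Shen, Gao, Witten and Han (2020), Aronow and Lopatto (2026), and Dobriban, Mukherjee, Robins and Wang (2026). A lower bound for the risk does not constrain the bias once the variance is allowed to exceed it, and on a grid with $s>q/4$ it does not even exclude unbiased root-$n$ estimation. In a different setting, Yap (2026) bounds the worst-case bias of quadratic variance estimators under heterogeneous means.

The price of bias reduction has been studied by Doss and Sethuraman (1989), by Low (1995) for linear functionals, and in general form by Derumigny and Schmidt-Hieber (2023). For estimators with variance at most $n^R$, combining a change-of-expectation inequality with the usual pair of moment matching priors gives a bias bound of order $n^{-2s/q}/(R+1)$. We show that, for separated designs and bounded clusters, the true dependence on $R$ is logarithmic, down to a floor of order $n^{-2s/q}/\log n$. To our knowledge this is new even without random effects.

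Several of our tools are borrowed. Moment matching and unbiased estimation of approximating polynomials go back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). The use of Chebyshev polynomials and Markov's inequality for the OR function is due to Linial and Nisan (1990) and Nisan and Szegedy (1994). The problem without a variance constraint is related to harmonic approximation of $|x|^2$, for which see Khavinson (1987). What we add is a path of priors that follows the heat equation up to a small defect, and a polynomial of low degree and constant Laplacian that is almost as small as possible on a cube.

Section 2 states the results and reduces them to a normal means problem, which is solved in Section 3. Section 4 gives some extensions. The assumptions are collected in Section 5.

## 2 Estimating the Variance Components

As in REML, all expectations are conditional on the design. An estimator is any measurable function of the data that is integrable at every parameter value. For $0<V\le\infty$ put
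$$B_e(V)=\inf\Big\{\sup\big|E\hat\sigma^2-\sigma_e^2\big|\ :\ \sup \operatorname{Var}(\hat\sigma^2)\le V\Big\}.$$
Both suprema run over $m$ in the Hölder class $\mathcal H(s,L)$, $\beta\in\mathbb R^p$ and $(\sigma_u^2,\sigma_e^2)\in[v_0,v_1]^2$. Define $B_u(V)$ in the same way, and write
$$R=\max\Big\{0,\frac{\log V}{\log n}\Big\},\qquad Q=\min\{n,(R+2)^2\}. \tag{2}$$
Let $\rho$ be the smallest distance between two design points. Positive constants $c,C,\dots$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on the fixed quantities in the assumptions.

**Theorem 1.** *Assume [A.1]–[A.3]: Gaussian errors, $2\le n_d\le k$, $\rho\ge c_0n^{-1/q}$ and any $s>0$. For all large $n$ and all $C_0/n\le V\le\infty$,*
$$B_e(V)\asymp B_u(V)\asymp \frac{n^{-2s/q}}{\log Q}.$$

Thus the best bias has order $n^{-2s/q}$ for every variance between $C_0/n$ and a fixed power of $n$. To divide it by a factor $\lambda$, with $C\le\lambda\le c\log n$, the variance must be at least $n^{\exp(c\lambda)}$, and $n^{\exp(C\lambda)}$ suffices. A reduction by more than $C\log n$ is impossible even with infinite variance.

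**Theorem 2.** *Assume [A.1]–[A.3] and [B.1], so that $s\le1$ and the distance $\rho$ is attained by many within-cluster pairs with equal $X$. Assume also either the gap condition [B.2] between clusters, or $V\ge n^{\sqrt n}$. Then, for large $Q$,*
$$B_e(V)=\frac{L^2\rho^{2s}}{8\log Q}\Big\{1+O\Big(\frac{\log\log Q}{\log Q}\Big)\Big\}.$$

Both theorems rest on the following problem. We observe independent vectors
$$W_d\sim N(\mu_d,vI_{k_d}),\qquad |\mu_d|\le\varepsilon,\quad 1\le k_d\le k,\quad d=1,\dots,N, \tag{3}$$
where $|\cdot|$ is the Euclidean norm and $v\in[v_0,v_1]$. Let $B^*(V)$ be the smallest worst-case bias for $v$ among estimators with variance at most $V$.

**Theorem 3.** *Fix $0<a\le A$, let $N^{-A}\le\varepsilon\le N^{-a}$, and define $R,Q$ by (2) with $N$ in place of $n$. For large $N$ and $C/N\le V\le\infty$ we have $B^*(V)\asymp\varepsilon^2/\log Q$. For large $Q$,*
$$B^*(V)=\frac{\varepsilon^2}{4\log Q}\Big\{1+O\Big(\frac{\log\log Q}{\log Q}\Big)\Big\}. \tag{4}$$

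We first deduce Theorems 1 and 2. Multiplying $N$ or $V$ by a constant changes $\log Q$ by $O(1)$, so such changes can be ignored.

Let $Z$ be the $D\times n$ matrix that forms cluster sums, and let $\iota_{dj}$ be the coordinate vectors of $\mathbb R^n$. For a unit vector $w$,
$$\operatorname{Var}(w^tY)=\sigma_e^2+|Zw|^2\sigma_u^2 .$$
The next procedure produces data of the form (3) with $v=\sigma_e^2+r\sigma_u^2$, for $r=1/2$ or $r=1$. It uses a small constant $\delta>0$.

**Procedure A.**

1. Divide $[0,1]^q$ into at most $\delta n$ cubes of side at most $2(\delta n)^{-1/q}$. Let $H$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are, on each cube, a polynomial in $T$ of degree less than $s$.
2. For each $d$ for which this is possible, choose a unit vector $w_d$ proportional to $(I-H)(\iota_{d1}+\xi\iota_{d2})$, for some $\xi\in[-1,1]$, such that $|Zw_d|^2=r$.
3. Keep a maximal family of the $w_d$ whose supports meet disjoint sets of clusters.
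4. Form groups of $p+1$ of these vectors. In each group take a linear combination $w$ of unit length that annihilates the $p$ regressors $X$, and record $w^tY$.

*Proof of Theorem 1.* We begin with the upper bound. We have $\sum_{d,j}|H\iota_{dj}|^2=\operatorname{tr}H\le C\delta n$, with $C$ independent of $\delta$. Hence $|H\iota_{d1}|+|H\iota_{d2}|\le C\sqrt\delta$ for at least half of the clusters.

For $w=\iota_{d1}+\xi\iota_{d2}$, the ratio $|Zw|^2/|w|^2$ runs from 0 to 2 as $\xi$ runs from $-1$ to 1. Since $\|Z\|^2\le k$, continuity shows that step 2 succeeds for those clusters if $\delta$ is small enough. Fix such a $\delta$.

By [A.2], each cube contains a bounded number of design points. So each $w_d$ meets a bounded number of clusters, and each cluster meets a bounded number of the $w_d$. Steps 3 and 4 therefore leave $N\asymp n$ variables. They are independent and normal with variance $v_{(r)}=\sigma_e^2+r\sigma_u^2$. Each contrast has a bounded number of nonzero entries and annihilates $X$ and the piecewise polynomials. By Taylor's formula its mean is at most $Cn^{-s/q}$ in absolute value.

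Apply Theorem 3 with variance bound $V/16$ for both values of $r$, and use
$$\sigma_e^2=2v_{(1/2)}-v_{(1)},\qquad \sigma_u^2=2v_{(1)}-2v_{(1/2)} .$$

For the lower bound, place disjoint smooth bumps of radius $\rho/2$ at the design points. This shows that every vector in $[-\varepsilon,\varepsilon]^n$, with $\varepsilon=c\rho^s$, equals $m(T)$ for some $m\in\mathcal H(s,L)$.

Given $n$ scalar observations from (3), set $Y_{dj}=W_{dj}+u_d$ with simulated $u_d\sim N(0,v_0)$. These data follow (1) with $\sigma_e^2=v$. Given $D$ scalar observations, set $Y_{dj}=W_d+e_{dj}$ with simulated $e_{dj}\sim N(0,v_0)$. These follow (1) with $\sigma_u^2=v$. Averaging an estimator over the simulated variables preserves its mean and does not increase its variance. Theorem 3 now gives both lower bounds. □

*Proof of Theorem 2.* Label the units by a single index, and put $\varepsilon=L\rho^s/\sqrt2$. For the pairs in [B.1], the variables $(Y_i-Y_j)/\sqrt2$ follow (3) with $v=\sigma_e^2$. This gives the upper bound.

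By McShane's extension theorem, the possible vectors $m(T)$ form the set
$$K=\{\mu\in\mathbb R^n:\ |\mu_i-\mu_j|\le L|T_i-T_j|^s\ \text{ for all } i,j\}.$$
Suppose that the restriction of $\mu$ to each cluster has Euclidean norm at most $\varepsilon$. Then $|\mu_i-\mu_j|\le\sqrt2\,\varepsilon=L\rho^s$ within clusters, and $|\mu_i-\mu_j|\le2\varepsilon=L(2^{1/(2s)}\rho)^s$ between clusters. Under [B.2] it follows that $\mu\in K$. Adding simulated random effects as before, we obtain the lower bound from Theorem 3 with $k_d=n_d$.

If $V\ge n^{\sqrt n}$, then $Q=n$, and it suffices to bound $B_e(\infty)$ from below. Let $F$ have worst-case bias $b$. Write $U(\mu,v)$ for its expectation when the mean is $\mu$, $\sigma_e^2=v$ and $\sigma_u^2=v_0$. Let $\mathcal B$ be standard Brownian motion in $\mathbb R^n$, and let $\tau$ be the minimum of $v_1-v_0$ and its exit time from $K$. The strong Markov property gives
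$$U(0,v_1)=E\,U(\mathcal B_\tau,v_1-\tau).$$
Since $\mathcal B_\tau\in K$, this implies $E\tau\le 2b$.

Take $t=L^2\rho^{2s}/\{4\log(n\log n)\}$. The maximal inequality for Brownian motion yields, for large $n$,
$$P(\tau\le t)\le2\sum_{i<j}(n\log n)^{-(|T_i-T_j|/\rho)^{2s}}\le \frac C{\log n}.$$
The last step uses that all distances are at least $\rho$ and that a ball of radius $x\rho$, $x\ge1$, contains at most $Cx^q$ design points. Hence $2b\ge t(1-C/\log n)$, as required. □

## 3 The Normal Means Problem

It suffices to prove (4). For bounded $Q$, the lower bound then follows because $B^*$ is nonincreasing in $V$. The upper bound for bounded $Q$ is attained by $N^{-1}\sum_dW_{d1}^2$, which has bias at most $\varepsilon^2$ and variance at most $C/N$.

### 3.1 The lower bound

If the means were unbounded, variance could be moved from the noise to a normal prior without changing the law of the data. We follow this path with priors confined to the unit ball, and then control the error caused by the confinement. Fix an integer $M\ge1$ with $(2M+2)a>3$.

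**Lemma 1.** *Let $1\le\kappa\le k$. There is a constant $C_1$ such that the following holds for small $h>0$ and $\eta=h^{-C_1}e^{-1/(2h)}$. For $t\in[h^2,h]$ there are probability measures $\nu_t,\pi_t$ on the closed unit ball of $\mathbb R^\kappa$ that have the moments of $N(0,tI)$ up to order $M$ and satisfy*
$$\tfrac12\Delta\nu_t-\partial_t\nu_t=\eta\,(\pi_t-\nu_t) \tag{5}$$
*as distributions on $\mathbb R^\kappa$. The density of $\nu_t$ on the ball is smooth in $t$.*

*Proof.* Let $\varphi_t$ be the $N(0,tI)$ density and $c_t=(2\pi t)^{-\kappa/2}e^{-1/(2t)}$ its value on the unit sphere. With $S$ denoting surface measure on that sphere,
$$(\tfrac12\Delta-\partial_t)(\varphi_t-c_t)_+=\frac{c_t}{2t}\,S+(\partial_tc_t)\,1_{\{|x|<1\}} . \tag{6}$$
This is a nonnegative measure for $t<1/\kappa$.

Choose smooth functions $b_\alpha$ with compact support in the open unit ball such that $\int x^{\alpha'}b_\alpha=1_{\{\alpha=\alpha'\}}$ for $|\alpha|,|\alpha'|\le M$. Define
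$$\gamma_\alpha(t)=\int x^\alpha\min(\varphi_t,c_t)\,dx,\qquad \omega_t(x)=\sum_{|\alpha|\le M}\gamma_\alpha(t)\,h^{-\kappa-|\alpha|}\,b_\alpha(x/h),$$
and $\nu_t=(\varphi_t-c_t)_++\omega_t$. By construction $\nu_t$ has the moments of $\varphi_t$ up to order $M$.

For $|x|\ge1$ and $t\le h\le1$ we have $e^{-|x|^2/(2t)}\le e^{-1/(2h)}e^{-(|x|^2-1)/2}$. Since also $t\ge h^2$, it follows that $|\gamma_\alpha|+|\gamma_\alpha'|\le h^{-C}e^{-1/(2h)}$. For $C_1$ large enough, therefore,
$$|\omega_t|\le\eta,\qquad |(\tfrac12\Delta-\partial_t)\omega_t|\le\eta .$$

The function $\omega_t$ is supported in $\{|x|\le h\}$, where $\varphi_t\ge(2\pi h)^{-\kappa/2}e^{-1/2}$. For small $h$ we thus have $\nu_t\ge1$ on this set, and $\nu_t$ is a probability density.

Now define $\pi_t$ by (5). It is nonnegative by (6) and the bounds just obtained. The left side of (5) annihilates polynomials of degree at most $M$, because the corresponding moments of $\nu_t$ are those of a solution of the heat equation. Hence $\pi_t$ has the same moments as $\nu_t$ up to order $M$, including total mass one. □

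Let $F$ have variance at most $V$ and worst-case bias $\varepsilon^2b$. We may assume $b\le1$. Put $v(t)=v_0+\varepsilon^2(h-t)$. Let $f_d$ and $g_d$ be the densities of $W_d$ when $v=v(t)$ and $\mu_d/\varepsilon$ is drawn from $\nu_t$ and $\pi_t$, respectively, in dimension $k_d$. Consider the polynomial
$$\psi_t(z)=\varepsilon^{-2}\int\{F-v(t)\}\prod_{d=1}^N\{(1-z)f_d+zg_d\}.$$
For $0\le z\le1$ it is an average of scaled biases, so $|\psi_t(z)|\le b$.

By (5) and the heat equation, $\partial_tf_d=-\eta(g_d-f_d)$. Consequently
$$\frac{d}{dt}\psi_t(0)=1-\eta\,\psi_t'(0), \tag{7}$$
where the prime is the derivative in $z$. Differentiation under the integral is justified because $F$ is integrable at variance $v_1$, while $v(t)\le v_0+\varepsilon^2<v_1$.

**Lemma 2.** *We have $|\psi_t'(0)|\le CQ$.*

*Proof.* By the product rule, $\psi_t'(0)$ is a sum of $N$ differences of averaged scaled biases. So $|\psi_t'(0)|\le2N$. It remains to prove the bound $C(R+2)^2$ when $V<\infty$.

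Write $v=v(t)$. Since $\nu_t$ has mean zero, Jensen's inequality gives $f_d\ge e^{-\varepsilon^2/(2v)}\varphi_v$. By the matching of moments,
$$\int\frac{(g_d-f_d)^2}{\varphi_v}=\iint e^{\varepsilon^2x\cdot x'/v}\,d(\pi_t-\nu_t)(x)\,d(\pi_t-\nu_t)(x')\le C\varepsilon^{2M+2}.$$
Under $\prod_df_d$, the variables $\xi_d=g_d/f_d-1$ are therefore independent and centered, with variance at most $N^{-3}$ for large $N$.

Let $\mathsf e_l$ denote the $l$-th elementary symmetric polynomial. The coefficient of $z^l$ in $\psi_t$ is
$$\alpha_l=\varepsilon^{-2}E\big[(F-v)\,\mathsf e_l(\xi_1,\dots,\xi_N)\big],\qquad l\le N.$$
Here $E\,\mathsf e_l^2\le\binom NlN^{-3l}\le N^{-2l}$ and $E(F-v)^2\le V+1\le2N^R$. The Cauchy–Schwarz inequality gives $|\alpha_l|\le2N^{2A+R/2-l}$.

With $l_0=\lceil2A+R/2\rceil+3$ we get $\sum_{l>l_0}l|\alpha_l|\le1$. The part of $\psi_t$ of degree at most $l_0$ is then bounded by 2 on $[0,1]$. By Markov's inequality for polynomials, its derivative is bounded there by $4l_0^2$. Thus $|\psi_t'(0)|\le4l_0^2+1$. □

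Integrating (7) over $[h^2,h]$ gives
$$2b\ge(h-h^2)(1-C\eta Q).$$
Choose $h$ by $1/(2h)=\log Q+(C_1+1)\log\log Q$. Then $\eta Q\le C/\log Q$, and the lower bound in (4) follows.

### 3.2 An estimator attaining the bound

If a polynomial $P$ satisfies $\frac12\Delta P=1$, then
$$E\big[\varepsilon^2P(W/\varepsilon)\big]=v+\varepsilon^2P(\mu/\varepsilon) \tag{8}$$
for every $v$. We therefore need such a polynomial that is small on a cube and has low degree.

**Lemma 3.** *Let $J$ be a large integer and $\lambda=\log J$. There is a polynomial $P$ in at most $CJ\lambda^{20}$ variables, of degree at most $C\sqrt J\lambda^9$, such that $\frac12\Delta P=1$ and*
$$\sup_{\|x\|_\infty\le1}|P(x)|\le\frac1{4\lambda}\Big(1+\frac{C\log\lambda}{\lambda}\Big).$$

*Proof.* Call a function of $(x,t)$ *caloric* if it solves $\partial_tU=\frac12\Delta_xU$. When counting degrees, give $t$ weight two.

*Step 1: one coordinate.* Let $\tau_x$ be the exit time from $(-1,1)$ of Brownian motion started at $x\in[-1,1]$, and put $h=1/(2\lambda-6\log\lambda)$. Uniformly in $x$,
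$$P(\tau_x\le h)\ge1-\Phi(h^{-1/2})\ge2\lambda^2/J,\qquad P(\tau_x>y)\le Ce^{-y}.$$
The second bound holds because $Ee^{\tau_x}\le1/\cos\sqrt2$.

Let $\Lambda=\lceil\lambda^8\rceil$. Let $\chi(t)$ be the probability of more than $\Lambda/2$ successes in $\Lambda$ independent trials with success probability
$$\frac12+\frac12\sin\frac{\pi(t-\lambda^{-2}/2)}{4\lambda}.$$
By Hoeffding's inequality, $\chi\le J^{-2}$ on $[-3\lambda,0]$ and $\chi\ge1/2$ on $[\lambda^{-2},6]$. Put $h_1=h+\lambda^{-2}$. The function $G_0(x,t)=E\chi(t-\tau_x)$ takes values in $[0,1]$ and satisfies
$$G_0\le2J^{-2}\quad(-6\le t\le0),\qquad G_0\ge\lambda^2/J\quad(h_1\le t\le6). \tag{9}$$

We next approximate $G_0$ by a caloric polynomial. The function $\chi$ is a sum of $2\Lambda+1$ terms $\chi_\omega e^{i\omega t}$ with $|\chi_\omega|\le1$ and $|\omega|\le\Lambda$. For $\zeta^2=2i\omega$ we have $Ee^{-i\omega\tau_x}=\cosh(\zeta x)/\cosh\zeta$, and taking $x=0$ shows that $|\cosh\zeta|\ge1$. So $G_0$ is a combination, with coefficients of modulus at most one, of $2\Lambda+1$ functions
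$$e^{\zeta^2t/2}\cosh(\zeta x)=\sum_{l\ge0}\zeta^{2l}p_l(x,t),\qquad|\zeta^2|\le2\Lambda .$$
Each $p_l$ is a caloric polynomial of degree $2l$. Cauchy's estimate on $|\zeta^2|=4\Lambda$ gives $|p_l|\le e^{C\Lambda}(4\Lambda)^{-l}$ on $[-1,1]\times[-6,6]$. Truncate the series at a sufficiently large multiple of $\Lambda$ and take real parts. This yields a caloric polynomial $G$ of degree at most $C\lambda^8$ with $|G-G_0|\le J^{-2}$ on that rectangle.

*Step 2: $J$ coordinates.* Let $\mathcal C$ be the Chebyshev polynomial of degree $\lceil\lambda\sqrt J\rceil$, and put
$$\vartheta(y)=1-\frac{\mathcal C\{1+(1-y)/J\}}{\mathcal C(1+1/J)} .$$
Since $\mathcal C(1+1/J)\ge J/2$, we have $\vartheta(0)=0$ and $|\vartheta-1|\le2/J$ on $[1,J]$.

Let $\Omega$ be the multilinear polynomial that agrees with $\vartheta(g_1+\dots+g_J)$ on $\{0,1\}^J$. Its degree is at most that of $\vartheta$. By multilinearity,
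$$\Big|\Omega(g)-1+\prod_i(1-g_i)\Big|\le2/J,\qquad g\in[0,1]^J .$$
Moving each coordinate of such a $g$ by at most $J^{-2}$ changes $\Omega$ by at most $2\{(1+2J^{-2})^J-1\}=O(1/J)$.

Products of caloric functions of distinct space variables are caloric. Hence
$$\mathcal I(x,t)=\Omega\{G(x_1,t),\dots,G(x_J,t)\}$$
is a caloric polynomial of degree at most $r_0=\lceil C\sqrt J\lambda^9\rceil$. Let $\|x\|_\infty\le1$ and $|t|\le6$. By (9), up to errors $O(1/J)$, the value $\mathcal I(x,t)$ lies in $[0,1]$, equals 0 for $t\le0$, and equals 1 for $t\ge h_1$. The caloric polynomial
$$U(x,t)=\int_{-3}^3\mathcal I(x,t+y)\,dy-3+\frac{h_1}2$$
therefore satisfies
$$|U(x,t)-t|\le b_0:=\frac{h_1}2+\frac CJ,\qquad\|x\|_\infty\le1,\ |t|\le2. \tag{10}$$

*Step 3: removing the time variable.* Put $S_x(z)=U(x,-z)+z=\sum_la_l(x)z^l$. Then
$$\tfrac12\Delta_xS_x+\partial_zS_x=1. \tag{11}$$
Take $N_1=\lceil r_0^2\lambda^2\rceil$ new variables $y_i$ and define
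$$\mathcal E_l(y)=\binom{N_1}{l}^{-1}\mathsf e_l(y_1^2,\dots,y_{N_1}^2),\qquad P(x,y)=\sum_la_l(x)\,\mathcal E_l(y).$$
Since $\frac12\Delta_y\mathcal E_l=l\,\mathcal E_{l-1}$, equation (11) gives $\frac12\Delta P=1$. The polynomial $P$ has degree at most $r_0$ and $J+N_1\le CJ\lambda^{20}$ variables.

It remains to bound $P$ on the cube. As a function of the $y_i^2$, it is the unique symmetric multi-affine polynomial whose restriction to the diagonal is $S_x$. We may therefore expand it around $\bar z=N_1^{-1}\sum_iy_i^2\in[0,1]$:
$$P(x,y)=\sum_l\frac{S_x^{(l)}(\bar z)}{l!}\binom{N_1}l^{-1}\mathsf e_l(\delta_1,\dots,\delta_{N_1}),\qquad\delta_i=y_i^2-\bar z .$$

By (10), $|S_x|\le b_0$ on $[-2,2]$. Bernstein's bound for the growth of a polynomial off an interval gives $|S_x(z)|\le b_0e^{Cr_0|z-\bar z|}$ for complex $z$. By Cauchy's estimate,
$$|S_x^{(l)}(\bar z)|/l!\le b_0(Cr_0/l)^l,\qquad l\ge1.$$

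The $\delta_i$ lie in $[-1,1]$ and sum to zero, so $|\prod_i(1+z\delta_i)|\le e^{N_1|z|^2/2}$. Cauchy's estimate gives $|\mathsf e_l(\delta)|\le(eN_1/l)^{l/2}$. As $\binom{N_1}l\ge(N_1/l)^l$, we conclude that
$$|P(x,y)|\le b_0\Big\{1+\sum_{l\ge1}\Big(\frac{Cr_0}{\sqrt{lN_1}}\Big)^l\Big\}\le b_0(1+C/\lambda).$$
Finally, $b_0=\{1+O(\log\lambda/\lambda)\}/(4\lambda)$. □

**Procedure B.**

1. Set $J=\lfloor Q/(\log Q)^{21}\rfloor$ and construct $P$ as in Lemma 3.
2. Estimate $v$ by $F=\varepsilon^2P(W_{11}/\varepsilon,W_{21}/\varepsilon,\dots)$, using one coordinate from each of as many blocks as are needed.

For large $Q$ the number of variables is at most $CQ/\log Q\le N$. By (8) and Lemma 3, the bias satisfies the upper bound in (4).

For the variance, apply Chebyshev's bound for polynomial growth along lines through the origin. It gives $|P(x)|\le(2\max\{1,\|x\|_\infty\})^{r_0}$. Also $E\max_d|W_{d1}|^{2r_0}\le N(Cr_0)^{r_0}$, $\varepsilon\ge N^{-A}$ and $r_0\le N$. Hence $EF^2\le N^{Cr_0}$. Since $r_0\le C\sqrt Q(\log Q)^{-3/2}$ and $R\ge\sqrt Q-2$, this is at most $N^R=V$ for large $Q$. Theorem 3 is proved. □

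## 4 Alternatives and Extensions

### 4.1 Estimators of bounded degree

Theorem 1 remains true if the variance constraint is replaced by the requirement that the estimator be a polynomial of degree at most $R\ge2$ in the responses. Indeed, each monomial then involves at most $R$ blocks. So $\psi_t$ has degree at most $R$, and Markov's inequality applies directly in Lemma 2. Our estimators have degree at most $R$, and the reductions of Section 2 do not increase degrees.

In particular every quadratic estimator has worst-case bias at least $cn^{-2s/q}$, whichever fixed linear smoother and degrees-of-freedom correction it uses.

### 4.2 Regression without random effects

The arguments for $\sigma_e^2$ also apply when $\sigma_u^2=0$ is known. The units can then be grouped into artificial clusters, and no random effects are simulated.

For example, take $Y_i=m(i/n)+e_i$ with $s\le1$. The proof of Theorem 2 shows that the smallest worst-case bias of any estimator of the error variance is
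$$\{1+o(1)\}\,\frac{L^2n^{-2s}}{8\log n}.$$
The usual first-difference estimator has worst-case bias $L^2n^{-2s}/2$.

### 4.3 Other designs and function classes

The lower bound in Theorem 1 uses the design only through $\rho$. For any design with $\rho\ge n^{-C}$, it gives $B_e(V),B_u(V)\ge c\rho^{2s}/\log Q$. We do not claim that this is sharp for independently sampled design points, which do not satisfy [A.2].

No separation is needed for a uniform neighbourhood of the linear null hypothesis tested by Lombardía and Sperlich. Let $m$ range over the smooth functions within sup-norm distance $\varepsilon$ of an affine function, where $n^{-A}\le\varepsilon\le n^{-a}$. Assume [A.1] and that the design points are distinct. Then, for large $n$ and $V\ge C_0/n$,
$$B_e(V)\asymp B_u(V)\asymp\varepsilon^2/\log Q .$$
For the lower bound, every vector in $[-\varepsilon,\varepsilon]^n$ is again of the form $m(T)$. For the upper bound, run Procedure A with $H=0$ and include $(1,T)$ among the regressors. This statement holds conditionally on almost every random design that has a joint density.

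All our results concern the identity link with normal errors. Procedure B serves to establish sharpness; its variance bound is far too large for applications. Under the assumptions of Theorem 1, the averaged squares of the contrasts from Procedure A already attain the best order of bias available at any polynomially bounded variance.

## 5 Technical Assumptions

The quantities $s,L,q,p,k,c_0,v_0,v_1$ are fixed. The values $X_{dj}\in\mathbb R^p$ are deterministic and otherwise arbitrary.

**A.1** Model (1) holds with independent normal random effects and errors, and $2\le n_d\le k$. The variance components range over $[v_0,v_1]^2$, where $0<v_0<v_1<\infty$.

**A.2** The points $T_{dj}\in[0,1]^q$ are deterministic, and their minimal Euclidean distance satisfies $\rho\ge c_0n^{-1/q}$.

**A.3** With $\ell=\lceil s\rceil-1$, the class $\mathcal H(s,L)$ consists of the $\ell$ times differentiable functions on $[0,1]^q$ such that
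$$|\partial^\alpha m(t)-\partial^\alpha m(t')|\le L|t-t'|^{s-\ell},\qquad|\alpha|=\ell .$$

Condition [A.2] covers regular grids with any allocation of units to clusters. The remaining conditions are used only for the exact constant.

**B.1** We have $s\le1$. There are at least $c_0n$ disjoint pairs of units such that the two units of each pair lie in the same cluster, are at distance exactly $\rho$, and have the same value of $X$.

**B.2** Design points from different clusters are at least $2^{1/(2s)}\rho$ apart.

Both hold, for instance, when the regressors $X$ are measured at area level and each area is a small patch of a grid of spacing $\rho$, with the stated gap between patches.
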